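# Normalized tensor train approximation with a multiplicative fidelity guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating a tensor of order $d\ge3$ by a unit-norm tensor of bounded tensor train (TT) rank amounts to maximizing a fidelity, whose optimal value we denote by $F_*$. We give a deterministic algorithm that attains fidelity at least $(1-\delta)F_*^{d-1}$ without enlarging any rank. It consists of one semidefinite program and one sweep, and accepts real or complex tensors in full or TT format. In exact arithmetic its cost is polynomial in the input size and $\log(1/\delta)$. By contrast, the fidelity of TT-SVD can be arbitrarily close to zero whenever $F_*\le1-1/(d-1)$. As a consequence, the quasi-optimality constant $2\sqrt{d-1}+1$ of Peng, Zhu, Gao, Wang, and Yuan is lowered to $\sqrt{d-1}$, at a cost that is also polynomial in $\log(1/(1-F_*))$. Their NTT-SVD algorithm cannot reach this value: we prove that its exact constant is $(d-1+\sqrt{(d-1)(d-2)})^{1/2}$. Finally, for complex tensors given in full, we attain fidelity $(1-\delta)F_*^q$ in every tree format with $q$ rank constraints, at a cost polynomial in the input size and $1/\delta$.

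**Key words.** Tensor train, matrix product states, quasi-optimality, fidelity, semidefinite programming.

## 1. Introduction

Low-rank formats make it possible to compute with tensors that have too many entries to store. Among them, the tensor train (TT) format [15] is known in physics as the format of matrix product states. Its basic operation is truncation, which replaces a tensor by a nearby one of prescribed rank.

Quantum states and eigenvectors have unit norm, and truncation should preserve this property. Peng, Zhu, Gao, Wang, and Yuan [17] therefore introduced the normalized tensor train (NTT) decomposition. Let $\mathcal N_{\le\mathbf r}$ be the set of unit-norm tensors of TT rank at most $\mathbf r$. Their NTT-SVD algorithm normalizes the output of TT-SVD, and its output $\mathcal X$ satisfies [17, Proposition 3.2]
$$\|\mathcal X-\mathcal A\|\le(2\sqrt{d-1}+1)\,E_{\mathcal N},\qquad E_{\mathcal N}:=\min_{\mathcal Y\in\mathcal N_{\le\mathbf r}}\|\mathcal Y-\mathcal A\|. \tag{1.1}$$
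For $\mathcal A\neq0$, the quality of an approximation is governed by its *fidelity*
$$F(\mathcal X):=\frac{|\langle\mathcal X,\mathcal A\rangle|^2}{\|\mathcal X\|^2\|\mathcal A\|^2},\qquad F_*:=\max_{\mathcal X\in\mathcal N_{\le\mathbf r}}F(\mathcal X).$$
We bound the fidelity multiplicatively and deduce an improvement of (1.1).

### 1.1. Applications

*Truncation of quantum states.* Fidelity is the usual measure of success when a matrix product state is compressed. Our guarantee remains informative when the prescribed bond dimensions capture only a small part of the state; see Theorem 3.3.

*Largest eigenvalue problem.* For a positive semidefinite matrix of trace one, maximizing the quadratic form over $\mathcal N_{\le\mathbf r}$ is a fidelity problem of order $d+1$; see Corollary 3.5.

### 1.2. Related work and motivation

Best low-rank approximation is NP-hard already at rank one [10]. The classical substitute is TT-SVD, whose guarantee [15] reads
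$$1-F\le(d-1)(1-F_*). \tag{1.2}$$
Similar bounds hold for the Tucker and hierarchical Tucker formats [8, 9]. Whether they can be improved in polynomial time is asked in [2, Problem 6.1]. Colbrook and Stepaniants [7, Section 8] showed that (1.2) can be made strict whenever $F_*<1$, without enlarging the ranks.

Cedillo Vayson de Pradenne and Cotler [6] introduced a sweep that shrinks singular values. At a common output rank $r$, it replaces $d-1$ in (1.2) by $r+1$. They also compute the optimal fidelity to any additive accuracy, in time exponential in the rank. Other nearly optimal approximations enlarge the ranks or take time exponential in them [3, 11]. Semidefinite relaxations for homogeneous matrix product states appear in [13].

The bounds with factors $d-1$ and $r+1$ are both vacuous for $F_*\le1/2$. We know of no earlier algorithm that keeps the ranks, has cost polynomial in them, and guarantees for every $F_*$ a positive fidelity depending only on $F_*$ and $d$. Normalization adds a second difficulty. The error of a unit-norm approximation depends on $1-\sqrt F$ rather than $1-F$, so the constant $\sqrt{d-1}$ of TT-SVD does not survive it.

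### 1.3. Contributions

Throughout, $d\ge3$. Costs refer to exact arithmetic, where singular value and Hermitian eigenvalue decompositions count as polynomial-time operations.

First, we propose the NTT-SDP algorithm for real or complex tensors in full or TT format. For $\delta\in(0,1)$, it returns $\mathcal X\in\mathcal N_{\le\mathbf r}$ with
$$F(\mathcal X)\ge(1-\delta)F_*^{\,d-1}$$
at a cost polynomial in the input size and $\log(1/\delta)$ (Theorem 3.3). Since $F_*^{d-1}>1-(d-1)(1-F_*)$ for $F_*<1$, this improves (1.2) for small $\delta$. It also gives the constant $\sqrt{d-1}$ in (1.1), at a cost polynomial in the input size and $\log(1/(1-F_*))$ (Corollary 3.4). The factor $r+1$ of [6] remains better when $r+1<d-1$ and $F_*$ is close to one.

Second, we determine the worst case of NTT-SVD exactly (Theorem 4.2), and we show that the exponent $d-1$ is exactly the gap of our relaxation (Proposition 4.1). Table 1 summarizes the bounds.

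*Table 1. Guarantees at the prescribed ranks.*

| Algorithm | Fidelity | Constant in (1.1) |
|---|---|---|
| NTT-SVD, by [15, 17] | $\max\{0,1-(d-1)(1-F_*)\}$ | $2\sqrt{d-1}+1$ |
| NTT-SVD, by Theorem 4.2 | the same, shown to be sharp | $(d-1+\sqrt{(d-1)(d-2)})^{1/2}$, sharp |
| NTT-SDP | $(1-\delta)F_*^{d-1}$ | $\sqrt{d-1}$ |

For example, let $F_*=1-1/(d-1)$. Then NTT-SVD can have arbitrarily small fidelity, while NTT-SDP has fidelity at least $(1-\delta)/4$.

Third, we extend the fidelity bound to all tree formats, for complex tensors given in full and at a cost polynomial in $1/\delta$ (Theorem 5.3).

Several tools are borrowed. Relaxing projectors to their convex hull is classical [16]. The relaxation in section 5 intersects unit balls of spectral $k$-support norms [12]. Partial contractions of two trains are used in [1, 6]. Lemma 3.2 adapts the square-root argument of Barnum and Knill [4], and our potential is a pessimistic estimator in the sense of Raghavan [18]. The imaginary powers in Lemma 5.1 follow the complex interpolation method used by Sutter, Berta, and Tomamichel [19].

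### 1.4. Organization

Section 2 fixes notation. Section 3 presents and analyzes NTT-SDP. Section 4 contains the sharpness results, section 5 treats tree formats, and section 6 concludes.

## 2. Preliminaries

### 2.1. Notation for tensor operations

Tensors belong to $\mathbb F^{n_1\times\cdots\times n_d}$ with $\mathbb F\in\{\mathbb R,\mathbb C\}$. We put $m=d-1$, $N=n_1\cdots n_d$, and $[k]=\{1,\dots,k\}$. The inner product is conjugate-linear in its first argument, and $\|\cdot\|$ is the Frobenius norm. The $k$-th unfolding has its rows indexed by the first $k$ modes. TT rank at most $\mathbf r$ means that this unfolding has rank at most $r_k$ for every $k\in[m]$, where $r_k\ge1$.

The set $\mathcal N_{\mathbf r}$ of [17] prescribes the ranks exactly. When nonempty, it is dense in $\mathcal N_{\le\mathbf r}$, because generic cores have full rank. Both sets then give the same best error, and we work with the closed one.

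Let $a=\|\mathcal A\|>0$. If $\|\mathcal X\|=1$ and $\langle\mathcal X,\mathcal A\rangle\ge0$, then
$$\|\mathcal X-\mathcal A\|^2=(a-1)^2+2a\big(1-\sqrt{F(\mathcal X)}\big),\qquad E_{\mathcal N}^2=(a-1)^2+2a\big(1-\sqrt{F_*}\big). \tag{2.1}$$
Hence, for $C\ge1$,
$$1-\sqrt{F(\mathcal X)}\le C^2\big(1-\sqrt{F_*}\big)\quad\Longrightarrow\quad\|\mathcal X-\mathcal A\|\le C\,E_{\mathcal N}, \tag{2.2}$$
and the two inequalities are equivalent when $a=1$. Without normalization, $\langle\mathcal X,\mathcal A\rangle\mathcal X$ has squared error $a^2(1-F(\mathcal X))$, and the best squared error is $E_{\mathcal M}^2:=a^2(1-F_*)$. Rank-one coordinate tensors show that $F_*\ge1/N$.

Fidelities do not depend on $a$, so we take $a=1$ when computing them. Sequential SVDs or QR decompositions give a right-orthogonal representation
$$\mathcal A(i_1,\dots,i_d)=G_1(i_1)\cdots G_d(i_d),\qquad\sum_iG_k(i)G_k(i)^\dagger=I\quad(k\in[d]),$$
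where $G_k(i)\in\mathbb F^{R_{k-1}\times R_k}$ and $R_0=R_d=1$. Its size is polynomial in the size of the input, whether that is a full array or a train. The maps
$$\Lambda_k(Q):=\sum_iG_k(i)\,Q\,G_k(i)^\dagger$$
preserve the semidefinite order and satisfy $\Lambda_k(I)=I$.

*Sweeps.* Let $\mathcal X$ have cores $U_k(i)$, and let $U_k$ be the matrix obtained by stacking them vertically. Set $L_0=1$ and
$$B_k=\begin{bmatrix}L_{k-1}G_k(1)\\ \vdots\\ L_{k-1}G_k(n_k)\end{bmatrix},\qquad L_k=U_k^\dagger B_k. \tag{2.3}$$
Expanding the recursion gives $L_d=\langle\mathcal X,\mathcal A\rangle$. Moreover,
$$\operatorname{tr}(B_kWB_k^\dagger)=\operatorname{tr}\big(L_{k-1}\Lambda_k(W)L_{k-1}^\dagger\big) \tag{2.4}$$
for every $W$. In particular, $\|B_k\|=\|L_{k-1}\|$.

A *sweep* chooses $U_1,\dots,U_m$ in turn, where $U_k$ has at most $r_k$ orthonormal columns, and ends with $U_d=B_d/\|B_d\|$. Provided $L_m\ne0$, its output satisfies
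$$\mathcal X\in\mathcal N_{\le\mathbf r},\qquad\langle\mathcal X,\mathcal A\rangle=\|L_m\|. \tag{2.5}$$
NTT-SVD is the sweep that takes the leading left singular vectors of $B_k$. Its fidelity $F_{\rm SVD}$ satisfies (1.2) by [15, Corollary 2.4].

### 2.2. Notation for convex optimization

For Hermitian matrices of a given size, let
$$\mathcal K_r:=\{P:0\preceq P\preceq I,\ \operatorname{tr}P\le r\}.$$
For Hermitian $H$, let $\operatorname{eig}^+_r(H)$ be a matrix of orthonormal eigenvectors for the $r$ largest positive eigenvalues, or for all positive eigenvalues if there are fewer. With $U=\operatorname{eig}_r^+(H)$,
$$\max_{P\in\mathcal K_r}\operatorname{tr}(PH)=\operatorname{tr}(UU^\dagger H). \tag{2.6}$$
Indeed, in an eigenbasis of $H$, the diagonal entries of $P$ lie in $[0,1]$ and sum to at most $r$.

We use the following guarantee of the ellipsoid method [5]. Suppose that a convex body has a separation oracle, contains a ball of radius $\rho$, and lies in a known ball of radius $\rho'$. Suppose that a linear objective takes values in $[-1,1]$ on it. Then a feasible point within $\eta$ of the maximum is found in a number of operations and oracle calls polynomial in the dimension, $\log(\rho'/\rho)$, and $\log(1/\eta)$. For linear matrix inequalities, an eigendecomposition provides the oracle.

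## 3. Normalized tensor train approximation

We first relax the rank constraints. We then round the relaxation by a sweep.

### 3.1. Semidefinite relaxation

Put $Q_d=1$, and consider Hermitian matrices $Q_k\in\mathbb F^{R_k\times R_k}$ for $k\in[m]$. The relaxation is
$$\begin{aligned}\tau_*:=\max\quad&\Lambda_1(Q_1)\\ \text{s.t.}\quad&0\preceq Q_k\preceq\Lambda_{k+1}(Q_{k+1}),\quad\operatorname{tr}Q_k\le r_k,\quad k\in[m].\end{aligned} \tag{3.1}$$
Backward induction gives $Q_k\preceq I$. Hence every feasible $Q_k$ belongs to $\mathcal K_{r_k}$.

**Proposition 3.1 (relaxation).** *It holds that $F_*\le\tau_*$.*

*Proof.* Let $\mathcal Y\in\mathcal N_{\le\mathbf r}$ have right-orthogonal cores $Y_k(i)$ with bond dimensions at most $r_k$. Define
$$M_d=1,\qquad M_{k-1}=\sum_iG_k(i)M_kY_k(i)^\dagger,\qquad Q_k=M_kM_k^\dagger.$$
Then $M_0=\langle\mathcal Y,\mathcal A\rangle$. Write $M_{k-1}=CY^\dagger$, where
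$$C=[G_k(1)M_k,\dots,G_k(n_k)M_k],\qquad Y=[Y_k(1),\dots,Y_k(n_k)].$$
Since $YY^\dagger=I$, we have $Y^\dagger Y\preceq I$. Therefore
$$Q_{k-1}\preceq CC^\dagger=\Lambda_k(Q_k),\qquad k\in[d].$$
It follows that $Q_k\preceq I$. As $M_k$ has at most $r_k$ columns, $\operatorname{tr}Q_k\le r_k$. Thus $(Q_1,\dots,Q_m)$ is feasible, and $\Lambda_1(Q_1)\ge Q_0=F(\mathcal Y)$. ∎

### 3.2. NTT-SDP algorithm

NTT-SVD selects eigenvectors of $B_kB_k^\dagger$, without regard to the later truncations. We insert a weight that accounts for them. The weight may be indefinite.

> **Algorithm 1 (NTT-SDP).**
>
> *Input:* right-orthogonal cores of a unit-norm tensor $\mathcal A$, and ranks $\mathbf r$.
>
> 1. Compute a feasible point $(Q_k)$ of (3.1) with value $\tau>0$. Set $L_0=1$.
> 2. For $k=1,\dots,m$, form $B_k$ by (2.3) and set
> $$W_k=\tau I+(m-k)(Q_k-\tau I),\qquad U_k=\operatorname{eig}^+_{r_k}(B_kW_kB_k^\dagger),\qquad L_k=U_k^\dagger B_k.$$
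> 3. Form $B_d$ and set $U_d=B_d/\|B_d\|$.
>
> *Output:* the tensor $\mathcal X$ with cores $U_1,\dots,U_d$.

The analysis rests on one matrix inequality.

**Lemma 3.2 (one step).** *Let $Q\in\mathcal K_r$, let $B$ be a matrix of compatible size, and let $\tau,j\ge0$. Put $D=Q-\tau I$ and $H=B(\tau I+jD)B^\dagger$. Then $U=\operatorname{eig}_r^+(H)$ satisfies*
$$\operatorname{tr}(UU^\dagger H)\ge\tau\operatorname{tr}\big(B(\tau I+(j+1)D)B^\dagger\big).$$

*Proof.* Take the polar decomposition $B=VS$, where $S=(B^\dagger B)^{1/2}$ and $V$ is a partial isometry with $V^\dagger B=S$. The matrix $P=VQV^\dagger$ belongs to $\mathcal K_r$. By (2.6),
$$\begin{aligned}\operatorname{tr}(UU^\dagger H)\ge\operatorname{tr}(PH)&=\operatorname{tr}\big((\tau I+D)\,S\,(\tau I+jD)\,S\big)\\&=\tau^2\operatorname{tr}S^2+(j+1)\tau\operatorname{tr}(DS^2)+j\operatorname{tr}(DSDS).\end{aligned}$$
The last term equals $j\|S^{1/2}DS^{1/2}\|^2\ge0$. Since $S^2=B^\dagger B$, the first two terms form the claimed lower bound. ∎

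**Theorem 3.3 (fidelity guarantee).** *Let $\mathcal A\ne0$ be a real or complex tensor, given in full or TT format.*

1. *For every feasible point of (3.1) with value $\tau>0$, Algorithm 1 is well defined. It returns $\mathcal X\in\mathcal N_{\le\mathbf r}$ with $\langle\mathcal X,\mathcal A\rangle>0$ and $F(\mathcal X)\ge\tau^{d-1}$. In particular,*
$$\tau_*^{\,d-1}\le F_*\le\tau_*. \tag{3.2}$$
2. *For $\delta\in(0,1)$, an output with $F(\mathcal X)\ge(1-\delta)F_*^{d-1}$ is computed deterministically, at a cost polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Put $Q_0=W_0=\tau$, so that the formula for $W_k$ also holds at $k=0$. Then $\Lambda_k(Q_k)\succeq Q_{k-1}$ for every $k\in[m]$. Consider the potential
$$\Phi_k:=\operatorname{tr}(L_kW_kL_k^\dagger),\qquad\Phi_0=\tau.$$
Apply Lemma 3.2 with $j=m-k$, and then use (2.4):
$$\begin{aligned}\Phi_k&\ge\tau\operatorname{tr}\Big(B_k\big[\tau I+(m-k+1)(Q_k-\tau I)\big]B_k^\dagger\Big)\\&=\tau\operatorname{tr}\Big(L_{k-1}\big[\tau I+(m-k+1)(\Lambda_k(Q_k)-\tau I)\big]L_{k-1}^\dagger\Big)\\&\ge\tau\operatorname{tr}(L_{k-1}W_{k-1}L_{k-1}^\dagger)=\tau\Phi_{k-1}.\end{aligned}$$
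By induction, $\Phi_k\ge\tau^{k+1}>0$. In particular, each $U_k$ has at least one column. Since $W_m=\tau I$, we get $\|L_m\|^2\ge\tau^m$. Part 1 follows from (2.5) and Proposition 3.1.

For part 2, let $R=\max_kR_k$. At the point $Q_k=\frac{k}{dR}I$, $k\in[m]$, every matrix inequality in (3.1) has slack at least $\frac1{dR}I$. Every trace inequality has slack at least $1/d$. The maps $\Lambda_k$ do not increase the spectral norm of a Hermitian matrix, so the feasible set contains the ball of radius $1/(2dR)$ about this point. It lies in the ball of radius $\sqrt{dR}$ about zero.

Run the ellipsoid method with $\eta=\delta/(mN)$, noting that $\log N$ is bounded by the input size. Since $\tau_*\ge F_*\ge1/N$, it returns a feasible point with $\tau\ge(1-\delta/m)F_*>0$. Hence $F(\mathcal X)\ge\tau^m\ge(1-\delta)F_*^m$. The sweep solves $m$ eigenvalue problems of polynomial size. ∎

### 3.3. Quasi-optimality

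The fidelity guarantee yields error bounds for tensors of any norm.

**Corollary 3.4 (quasi-optimality).** *Let $\mathcal A\ne0$ and $\varepsilon=1-F_*$. One can compute $\mathcal X\in\mathcal N_{\le\mathbf r}$ such that*
$$\|\mathcal X-\mathcal A\|\le\sqrt{d-1}\;E_{\mathcal N},\qquad\big\|\langle\mathcal X,\mathcal A\rangle\mathcal X-\mathcal A\big\|^2\le\big(d-1-\tfrac78\varepsilon\big)E_{\mathcal M}^2.$$
*The cost is polynomial in the input size and, if $\varepsilon>0$, in $\log(1/\varepsilon)$.*

*Proof.* Run NTT-SVD and put $\sigma=1-F_{\rm SVD}$. By (1.2), $\varepsilon\le\sigma\le m\varepsilon$. If $\sigma=0$, its output is optimal. Otherwise, apply Theorem 3.3 with $\delta=\sigma^2/(8m^2)$, so that $\varepsilon^2/(8m^2)\le\delta\le\varepsilon^2/8$.

For $x\in[0,1]$ and $m\ge2$,
$$1-x^m=(1-x)\sum_{j=0}^{m-1}x^j\le m(1-x)-(1-x)^2. \tag{3.3}$$
Taking $x=F_*$ gives $1-F(\mathcal X)\le m\varepsilon-\varepsilon^2+\delta$. This proves the second inequality.

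Now take $x=\sqrt{F_*}$. We have $\sqrt{F(\mathcal X)}\ge x^m-\delta$. Also $\varepsilon\le2(1-x)$, so $\delta\le(1-x)^2/2$. By (3.3), $1-\sqrt{F(\mathcal X)}\le m(1-x)$, and (2.2) gives the first inequality. ∎

**Corollary 3.5 (quadratic forms).** *Let $H\in\mathbb F^{N\times N}$ be positive semidefinite with trace one, given in full. Let $\lambda_*=\max_{\mathcal X\in\mathcal N_{\le\mathbf r}}\langle\mathcal X,H\mathcal X\rangle$. A tensor in $\mathcal N_{\le\mathbf r}$ with value at least $(1-\delta)\lambda_*^d$ can be computed at a cost polynomial in $N$, $d$, and $\log(1/\delta)$.*

*Proof.* Let $\mathcal A$ be the tensor of order $d+1$ whose $d$-th unfolding is $H^{1/2}$. Prescribe the ranks $(r_1,\dots,r_m,1)$. The admissible tensors are the outer products $\mathcal X\circ y$ with $\mathcal X\in\mathcal N_{\le\mathbf r}$ and $\|y\|=1$. Since $\max_yF(\mathcal X\circ y)=\langle\mathcal X,H\mathcal X\rangle$, Theorem 3.3 applies. ∎

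## 4. Sharpness of the bounds

Our examples encode Markov chains as tensor trains, as is common in quantum stochastic modeling [20].

### 4.1. Markov tensors

Let $\xi_1,\dots,\xi_m$ be a Markov chain on finite sets $\Omega_1,\dots,\Omega_m$, and let $\Omega_0,\Omega_d$ be singletons. Write $p_k(u,v)$ for the transition probabilities from $\Omega_{k-1}$ to $\Omega_k$. Index mode $k$ by the pairs $(u,v)\in\Omega_{k-1}\times\Omega_k$, and set
$$G_k(u,v)=\sqrt{p_k(u,v)}\;e_ue_v^\top.$$
These cores are right-orthogonal, so they define a real tensor $\mathcal A$ of unit norm. For any choice of $U_1,\dots,U_{k-1}$ in (2.3),
$$B_k^\dagger B_k=\operatorname{diag}(\mu_k),\qquad\mu_k(v)=\sum_u\|L_{k-1}e_u\|^2\,p_k(u,v). \tag{4.1}$$
Without truncation, (4.1) shows that the squared singular values of the $k$-th unfolding are the probabilities $\Pr[\xi_k=v]$.

It also shows that NTT-SVD keeps the set $S_k$ of the $r_k$ states with largest $\mu_k$, provided there is no tie at the threshold. In that case
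$$\mu_k(v)=\Pr[\xi_1\in S_1,\dots,\xi_{k-1}\in S_{k-1},\ \xi_k=v]. \tag{4.2}$$

**Proposition 4.1 (gap of the relaxation).** *For all integers $1\le r\le R$, there are a tensor and ranks with $\tau_*=r/R$ and $F_*=\tau_*^{d-1}$.*

*Proof.* Let the $\xi_k$ be independent and uniform on $[R]$, and let $r_k=r$. The point $Q_k=(r/R)I$ is feasible, so $\tau_*\ge r/R$.

Take any $\mathcal X\in\mathcal N_{\le\mathbf r}$, represented so that every $U_k$ has orthonormal columns. By (4.1), $B_k^\dagger B_k=\|L_{k-1}\|^2I/R$ for $k\in[m]$. Hence $\|L_k\|^2\le(r/R)\|L_{k-1}\|^2$, and $F(\mathcal X)\le\|L_m\|^2\le(r/R)^m$. Together with (3.2), this gives $\tau_*^m\le F_*\le(r/R)^m\le\tau_*^m$. ∎

### 4.2. Worst case of the NTT-SVD algorithm

**Theorem 4.2 (exact constant).** *Fix $d\ge3$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$.*

1. *Let $f\in(0,1)$ and $\max\{0,1-(d-1)(1-f)\}<t<f$. There are a unit-norm tensor of order $d$ and ranks for which $F_*=f$ and $F_{\rm SVD}=t$.*
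2. *The smallest constant that can replace $2\sqrt{d-1}+1$ in (1.1) for NTT-SVD, over all mode sizes, ranks, and tensors, is*
$$C_d=\Big(d-1+\sqrt{(d-1)(d-2)}\Big)^{1/2}.$$

*Proof.* Put $\varepsilon=1-f$ and $\lambda=(f-t)/(m-1)$. The assumption on $t$ gives $0<\lambda<\varepsilon$. Let $t_k=f-k\lambda$ for $0\le k\le m-1$, so that $t_{m-1}=t$. Choose an integer $J>\varepsilon/t$.

For $k<m$, the set $\Omega_k$ consists of signal states $x_0,\dots,x_J$ and noise states $y_1,\dots,y_J$, and $r_k=J+1$. Let $\Omega_m=\{x_0,y_1,\dots,y_J\}$ and $r_m=1$. The chain stays in one of the two classes, and its states are independent given the class.

- With probability $\varepsilon$, every $\xi_k$ is uniform on the noise states.
- With probability $f$, the chain is in the signal class. For $k<m$, the state $\xi_k$ equals $x_0$ with probability $t_k/t_{k-1}$, and is otherwise uniform on $x_1,\dots,x_J$. Finally, $\xi_m=x_0$.

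The current state determines the class, so this is a Markov chain.

Deleting the noise states from the cores gives a tensor of TT rank exactly $\mathbf r$ and fidelity $f$. The $m$-th unfolding of $\mathcal A$ has squared singular values $f$ and $\varepsilon/J<f$, and $r_m=1$. Hence $F_*=f$.

Suppose that NTT-SVD has kept $\{x_0,y_1,\dots,y_J\}$ at all steps before step $k<m$. By (4.2), for $j\in[J]$,
$$\mu_k(x_0)=t_k\ \ge\ t\ >\ \mu_k(y_j)=\varepsilon/J\ >\ \mu_k(x_j)=\lambda/J.$$
It therefore keeps the same set at step $k$. At step $m$, we have $\mu_m(x_0)=t>\varepsilon/J$, so only $x_0$ is kept. Thus $F_{\rm SVD}=t$, which proves part 1.

For part 2, take an arbitrary tensor and let $\varepsilon=1-F_*$. If $\varepsilon=0$, NTT-SVD is optimal. If $0<\varepsilon\le1/m$, then (1.2) gives
$$\frac{1-\sqrt{F_{\rm SVD}}}{1-\sqrt{F_*}}\le\frac{1-\sqrt{1-m\varepsilon}}{1-\sqrt{1-\varepsilon}}=m\,\frac{1+\sqrt{1-\varepsilon}}{1+\sqrt{1-m\varepsilon}}.$$
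Write $u=\sqrt{1-\varepsilon}$ and $v=\sqrt{1-m\varepsilon}\le u$. The right-hand side increases with $\varepsilon$, because its logarithmic derivative is $\frac{m}{2v(1+v)}-\frac1{2u(1+u)}>0$.

If $\varepsilon\ge1/m$, the ratio is at most $1/(1-\sqrt{1-\varepsilon})$, which decreases with $\varepsilon$. At $\varepsilon=1/m$, both bounds equal $m+\sqrt{m(m-1)}=C_d^2$. By (2.2), the constant $C_d$ is valid.

Conversely, take $f=1-1/m$ in part 1 and let $t\to0$. By (2.1), the ratio of the squared errors tends to $C_d^2$. ∎

## 5. Extension to tree formats

In this section $\mathbb F=\mathbb C$, the tensor $\mathcal A$ is given in full, and scalar exponentials and logarithms count as operations.

Let $\alpha_1,\dots,\alpha_q$ be distinct nonempty proper subsets of $[d]$, any two of which are nested or disjoint. Order them by increasing size. Let $\mathcal S$ be the set of unit-norm tensors whose unfolding with row modes $\alpha_k$ has rank at most $r_k\ge1$, for every $k$. This covers the Tucker and hierarchical Tucker formats. Here $F_*$ denotes the maximum fidelity over $\mathcal S$.

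The rank constraints no longer form a chain. We replace Lemma 3.2 by a Hölder-type inequality for noncommuting operators.

### 5.1. An interpolation inequality

**Lemma 5.1.** *Let $P_1,\dots,P_q$ be Hermitian operators on $\mathbb C^N$ with $e^{-\kappa}I\preceq P_k\preceq I$, where $\kappa\ge1$. Let $\|b\|=1$, and suppose that $\|P_k^{-1/2}z\|\le1$ for all $k$. For $\eta\in(0,1/2)$, one can compute real numbers $s_1,\dots,s_q$ with*
$$\big\|P_q^{1/2+\mathrm is_q}\cdots P_1^{1/2+\mathrm is_1}b\big\|\ge|\langle z,b\rangle|^q-3q^2\eta.$$
*The cost is polynomial in $N$, $q$, $\kappa$, and $1/\eta$.*

*Proof.* For $0\le k\le q-1$, put $\theta_k=1/(2(q-k))$. At stage $k$ we hold parameters $s_1,\dots,s_k$ and define
$$c_k(w)=P_k^{w+\mathrm is_k}\cdots P_1^{w+\mathrm is_1}b,\qquad\nu_k=|\langle z,c_k(\theta_k)\rangle|^{q-k}.$$
Thus $c_0=b$ and $\nu_0=|\langle z,b\rangle|^q$. We show how to pass from stage $k-1$ to stage $k$ with $\nu_k\ge\nu_{k-1}-3q\eta$.

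Let $j=q-k+1\ge2$, and consider the entire function
$$g(w)=\big\langle P_k^{-1/2}z,\ P_k^{jw}c_{k-1}(w)\big\rangle.$$
For $\operatorname{Re}w\ge0$, the powers applied to $b$ are contractions, so $|g(w)|\le1$. Since $j\theta_{k-1}=1/2$, we have $|g(\theta_{k-1})|^j=\nu_{k-1}$.

Also $j\theta_k-1/2=\theta_k$. For a real $t$, replace $s_l$ by $s_l+t$ for $l<k$, and set $s_k=jt$. This gives $\nu_k=|g(\theta_k+\mathrm it)|^{j-1}$. It remains to find a good $t$.

Apply Hadamard's three-lines theorem to $g(w)e^{\eta(w-\theta_{k-1})^2}$ on the strip $0\le\operatorname{Re}w\le\theta_k$. The second factor has modulus at most $e^{\eta/4-\eta(\operatorname{Im}w)^2}$ there, and $\theta_{k-1}/\theta_k=(j-1)/j$. Raising the resulting inequality to the power $j$ yields
$$\nu_{k-1}\le e^{q\eta/4}\sup_{t\in\mathbb R}|g(\theta_k+\mathrm it)|^{j-1}e^{-\eta t^2}.$$
Let $T=(\eta^{-1}\log(1/\eta))^{1/2}$. For $|t|>T$, the expression under the supremum is less than $\eta$. As $\nu_{k-1}\le1$, it follows that
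$$\max_{|t|\le T}|g(\theta_k+\mathrm it)|^{j-1}\ge\nu_{k-1}-q\eta/4-\eta.$$

Each $\log P_l$ has spectral norm at most $\kappa$. The product rule therefore gives $|g'|\le(j+k-1)\kappa=q\kappa$ on the strip, and the function being maximized is $q^2\kappa$-Lipschitz in $t$. Searching a grid of spacing $\eta/(q^2\kappa)$ on $[-T,T]$ loses at most a further $\eta$. The total loss is at most $3q\eta$.

Finally, $\theta_{q-1}=1/2$, so
$$\nu_{q-1}=\big|\langle P_q^{-1/2}z,\ P_q^{1/2}c_{q-1}(1/2)\rangle\big|\le\|P_q^{1/2}c_{q-1}(1/2)\|.$$
Take $s_q=0$. ∎

### 5.2. Rounding and fidelity guarantee

We identify an operator on the modes $\alpha_k$ with its tensor product with the identity on the other modes. Its trace is taken on the modes $\alpha_k$ only.

**Lemma 5.2.** *Let $\|\mathcal A\|=1$. Let $P_k\in\mathcal K_{r_k}$ be positive definite operators on the modes $\alpha_k$, and let $K_k=P_k^{1/2+\mathrm is_k}$ with $s_k$ real. At polynomial cost one can compute $\mathcal X\in\mathcal S$ with $F(\mathcal X)\ge\|K_q\cdots K_1\mathcal A\|^2$.*

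*Proof.* Put $\mathcal A_0=\mathcal A$ and $\mathcal A_k=K_k\mathcal A_{k-1}$, and define $\phi(\mathcal Y,\mathcal B)=2\operatorname{Re}\langle\mathcal Y,\mathcal B\rangle-\|\mathcal Y\|^2$. Start from $\mathcal Y_q=\mathcal A_q$, for which $\phi(\mathcal Y_q,\mathcal A_q)=\|\mathcal A_q\|^2>0$.

For $k=q,\dots,1$, let $\mathcal V=K_k^{-1}\mathcal Y_k$. On Hermitian operators $P$ acting on the modes $\alpha_k$, consider the linear functional
$$\ell(P)=\operatorname{Re}\langle\mathcal V,P(2\mathcal A_{k-1}-\mathcal V)\rangle.$$
Since $P_k=K_k^\dagger K_k$, we have $\ell(P_k)=\phi(\mathcal Y_k,\mathcal A_k)$. By (2.6), one eigendecomposition gives an orthogonal projector $\Pi$ of rank at most $r_k$ with $\ell(\Pi)\ge\ell(P_k)$. Set $\mathcal Y_{k-1}=\Pi\mathcal V$. Then
$$\phi(\mathcal Y_{k-1},\mathcal A_{k-1})=\ell(\Pi)\ge\phi(\mathcal Y_k,\mathcal A_k).$$

This step enforces the $k$-th rank constraint. Each later step acts on a set $\alpha_l$ with $l<k$, which is contained in $\alpha_k$ or in its complement. It therefore cannot increase that rank.

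Hence $\mathcal Y_0$ satisfies all the constraints, and $\phi(\mathcal Y_0,\mathcal A)\ge\|\mathcal A_q\|^2>0$. Take $\mathcal X=\mathcal Y_0/\|\mathcal Y_0\|$. Then $F(\mathcal X)\ge2\sqrt{F(\mathcal X)}\,\|\mathcal Y_0\|-\|\mathcal Y_0\|^2\ge\phi(\mathcal Y_0,\mathcal A)$. ∎

**Theorem 5.3 (tree formats).** *Let $\mathcal A\ne0$ be a complex tensor given in full, and let $\delta\in(0,1)$. A deterministic algorithm computes $\mathcal X\in\mathcal S$ with $F(\mathcal X)\ge(1-\delta)F_*^q$, at a cost polynomial in $N$, $q$, and $1/\delta$.*

*Proof.* Normalize $\mathcal A$, regard it as a vector, and put $\eta=\delta/(10q^2N)$. Consider
$$\max\ \operatorname{Re}\langle z,\mathcal A\rangle\qquad\text{s.t.}\quad P_k\in\mathcal K_{r_k},\quad zz^\dagger\preceq P_k\quad(k\in[q]),$$
where $P_k$ acts on the modes $\alpha_k$. By the Schur complement, this is a semidefinite program. An optimal tensor in $\mathcal S$, together with the projectors onto the column spaces of its unfoldings, is feasible. So the optimal value is at least $\sqrt{F_*}$.

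The feasible set lies in a ball of polynomial radius. It contains the ball of radius $1/(4N)$ about the point $z=0$, $P_k=I/(2N)$. Solve the program to accuracy $\eta$, and take the convex combination with this point, giving the latter weight $\eta$. The result is feasible and satisfies
$$P_k\succeq\frac{\eta}{2N}I,\qquad\|P_k^{-1/2}z\|\le1,\qquad|\langle z,\mathcal A\rangle|\ge\sqrt{F_*}-2\eta.$$
Lemma 5.1 with $\kappa=\log(2N/\eta)$ gives $\|K_q\cdots K_1\mathcal A\|\ge F_*^{q/2}-5q^2\eta$. Lemma 5.2 then gives a tensor in $\mathcal S$ with fidelity at least $F_*^q-10q^2\eta=F_*^q-\delta/N$.

If $F_*^q\ge1/N$, this is at least $(1-\delta)F_*^q$. Otherwise, the coordinate tensor at a largest entry of $\mathcal A$ has fidelity at least $1/N>F_*^q$. Return the better of the two tensors. ∎

## 6. Conclusion

We have shown that a weighted sweep, guided by a semidefinite program, attains fidelity $(1-\delta)F_*^{d-1}$ at the prescribed TT ranks. This gives the quasi-optimality constant $\sqrt{d-1}$ for normalized approximation, while the exact constant of NTT-SVD is asymptotic to $\sqrt{2d}$.

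Our sharpness results concern NTT-SVD and the relaxation (3.1); they are not lower bounds for all polynomial-time algorithms. Solving (3.1) is more expensive than an SVD sweep, and we have not tested it numerically. It would be useful to obtain comparable weights by spectral computations alone, and to extend Theorem 5.3 to real tensors and to inputs given in compressed form.
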